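# A SHARP THRESHOLD FOR R-SUPERLINEAR CONVERGENCE OF THE PROJECTION BFGS METHOD AT SOLUTIONS WITH SYMMETRIC JACOBIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BFGS method of Zhou and Li for monotone equations uses hyperplane projections in place of a merit function, and it shifts its secant equation by a power of the residual. We determine which shifts preserve superlinear convergence. Let the shift be $\varphi(t)$, where $t$ is the least residual so far and $\varphi$ is positive, continuous and nondecreasing. We consider Lipschitz monotone equations which, at the limit of the iterates, satisfy a local error bound and have a symmetric, possibly singular, Jacobian obeying a Hölder condition. The method is R-superlinearly convergent on all such equations if and only if, as $t\downarrow0$, $\varphi(t)$ tends to zero and $\varphi(t)\ln(1/t)$ stays away from zero. In particular, no power of the residual is suitable. For powers strictly between $0$ and $2$, even R-linear convergence can fail on a smooth strongly convex problem in the plane. When the Jacobian is also nonsingular, a logarithmic shift gives the rate $k^{-(1-o(1))k}$, which is optimal among the shifts satisfying our condition.

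## 1. Introduction

We are concerned with the speed at which the BFGS method solves an equation

$$F(x)=0, \tag{1.1}$$

in which $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous and monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. The optimality condition of a smooth convex minimization problem is the basic example.

Solodov and Svaiter [7] showed that Newton's method for (1.1) can be globalized by projecting each iterate onto a hyperplane that separates it from the solutions. They regularized the Jacobian by a power of the residual and obtained superlinear convergence at a nonsingular solution. G. Zhou and Toh [9] replaced nonsingularity by a local error bound. For minimization, Li and Fukushima [5] regularized the BFGS secant equation in a similar way and also retained superlinear convergence. W.-J. Zhou and Li [11] combined the projection with this BFGS update, using the shift $h\|F(x_k)\|^r$. They proved global convergence for all $h>0$ and $r\ge0$, and they treated a limited memory version in [10].

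Rates are known for other quasi-Newton schemes. The SuperMann method of Themelis and Patrinos [8] can converge superlinearly to nonisolated solutions, but it accepts its fast steps by tests on the residual. Jiang and Mokhtari [3] combined an extragradient step with an online learning update of the matrix. For strongly monotone equations with a Lipschitz Jacobian, they proved a nonasymptotic bound of the form $(C/k)^{k/4}$ on the distance to the solution, with no symmetry assumption. For strongly convex minimization, much faster BFGS variants are available if function values and Hessian-vector products may be used [4].

To our knowledge, it has not been asked whether the method of [11] is superlinearly convergent, although both of its ingredients are. We show that it need not be, whatever the exponent $r$, and we find all the shifts that repair it. Let the shift be $\varphi(\min_{j\le k}\|F(x_j)\|)$, where $\varphi$ is positive, continuous and nondecreasing. At the limit of the iterates, assume a local error bound and a symmetric Jacobian satisfying a Hölder condition (Assumption A below). Our results are as follows.

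1. The method is R-superlinearly convergent on all such problems if and only if
$$\lim_{t\downarrow0}\varphi(t)=0\qquad\text{and}\qquad\liminf_{t\downarrow0}\varphi(t)\ln(1/t)>0. \tag{1.2}$$
2. A suitable logarithmic shift gives an error of at most $k^{-(1/2-o(1))k}$. If the Jacobian is nonsingular, another gives $k^{-(1-o(1))k}$, and no shift satisfying (1.2) guarantees a larger exponent.
3. For $0<r<2$, the original method can fail to converge R-linearly on the gradient of a smooth strongly convex function of two variables which is quadratic near its minimizer. Also, no choice of $\varphi$ guarantees Q-superlinear convergence.

The rates in item 2 are obtained from values of $F$ alone, without a merit function, and the distance to every solution decreases at every step. For symmetric Jacobians they improve on the exponent $1/4$ of [3], and the first does not require an isolated solution. Unlike the bound in [3], they are asymptotic.

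Section 2 states the algorithm. Section 3 proves that (1.2) is sufficient and derives the rates. Section 4 gives the examples which show that it is necessary.

## 2. Algorithm

If $\langle F(z),x-z\rangle>0$, then by monotonicity the hyperplane through $z$ with normal $F(z)$ separates $x$ from the solution set $S$. The method finds such a point $z$ along a BFGS direction and projects $x$ onto this hyperplane. Throughout, $\varphi:(0,\infty)\to(0,\infty)$ is continuous and nondecreasing, and $g_k=F(x_k)$.

**Algorithm 1 (projection BFGS method with shift $\varphi$)**

**Step 0.** Choose $x_0\in\mathbb R^n$, constants $\beta,\sigma\in(0,1)$, and a symmetric positive definite matrix $B_0$. Set $k:=0$.

**Step 1.** Stop if $g_k=0$. Otherwise solve
$$B_kd_k=-g_k. \tag{2.1}$$

**Step 2.** Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that
$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\,\|d_k\|^2. \tag{2.2}$$
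Put $s_k=\alpha_kd_k$ and $z_k=x_k+s_k$. Stop if $F(z_k)=0$.

**Step 3.** Put
$$x_{k+1}=x_k-\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}F(z_k). \tag{2.3}$$

**Step 4.** Put
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}, \tag{2.4}$$
where
$$y_k=F(z_k)-g_k+\mu_ks_k,\qquad \mu_k=\varphi\Big(\min_{j\le k}\|g_j\|\Big). \tag{2.5}$$
Increase $k$ by one and return to Step 1.

**Remarks.**

(i) The method of [11] has $B_0=I$ and $\mu_k=h\|g_k\|^r$. The minimum in (2.5) makes $\{\mu_k\}$ nonincreasing and plays no part in accepting a step. In all our counterexamples the residuals decrease, so they apply to the original method.

(ii) Monotonicity gives $y_k^Ts_k\ge\mu_k\|s_k\|^2$. Hence $B_k$ stays positive definite and the line search is finite. We consider only runs that do not stop.

(iii) Write $f_k=F(x_k+d_k)$. If $\alpha_k=1$, then (2.3) reads
$$x_{k+1}=z_k-p_k,\qquad p_k=d_k-t_kf_k,\qquad t_k=f_k^Td_k/\|f_k\|^2. \tag{2.6}$$
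Thus the projection discards the part $p_k$ of the step that is orthogonal to $f_k$. As observed in [7], regularization helps because it makes $f_k$ close to $-\mu_kd_k$. For BFGS this requires the error of $B_k$ along $d_k$ to be small *relative to* $\mu_k$, which is more than the usual theory provides.

## 3. Convergence property

The first lemma is due to Zhou and Li [11, Theorem 3.3]. We recall the proof to show that it covers every $\varphi$.

**Lemma 3.1.** *Let $F$ be monotone and Lipschitz continuous, with $S\ne\emptyset$. Then, for all $\bar x\in S$,*
$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\|x_{k+1}-x_k\|^2,\qquad\|x_{k+1}-x_k\|\ge\sigma\|s_k\|^2, \tag{3.1}$$
*and $\{x_k\}$ converges to a point $x^*\in S$.*

**Proof.** The inequalities follow from the projection property and (2.2). So $\{x_k\}$ is bounded, $s_k\to0$, and it suffices to show that $\inf_k\|g_k\|=0$. If not, $\mu_k$ is bounded away from zero, so $\|s_k\|^2/y_k^Ts_k$ and $\|y_k\|^2/y_k^Ts_k$ are bounded. Under these conditions, [2, Theorem 2.1] gives $c,C>0$ such that $d_k^TB_kd_k\ge c\|d_k\|^2$ and $\|B_kd_k\|\le C\|d_k\|$ for infinitely many $k$. For these $k$, $\|d_k\|$ is bounded above and away from zero, and by Lipschitz continuity so is $\alpha_k$. This contradicts $s_k\to0$. ∎

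**Assumption A.** The hypotheses of Lemma 3.1 hold. Moreover, there are a symmetric matrix $A$ and constants $C>0$, $\gamma\in(0,1]$ such that, for $u,v$ near $x^*$,
$$\operatorname{dist}(u,S)\le C\|F(u)\|,$$
$$\|F(u)-F(v)-A(u-v)\|\le C\max\{\|u-x^*\|,\|v-x^*\|\}^\gamma\|u-v\|.$$

The last inequality holds if $F'$ is Hölder continuous near $x^*$ and $A=F'(x^*)$. By monotonicity, $A$ is positive semidefinite.

For the rest of this section we suppose that Assumption A and (1.2) hold, and we translate so that $x^*=0$. Estimates are asserted for large $k$, and sums start at a fixed large index. The letters $c,C$ denote positive constants that may depend on the run, and $\asymp$ means equality up to such constants. Let $\Pi$ be the orthogonal projector onto the range of $A$, and put
$$\ell_k=\ln(1/\|x_k\|),\quad\varepsilon_k=\|x_k\|^{\gamma/2},\quad\delta_k=\mu_k-\mu_{k+1},\quad\rho_k=\|g_{k+1}\|/\|g_k\|,$$
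$$A_k=A+\mu_kI,\quad H_k=B_k^{-1},\quad v_k=A_kd_k,\quad e_k=g_k+v_k,\quad a_k=d_k^Tv_k.$$

Applying (3.1) to the solution nearest to $x_k$ gives $\|x_k\|\le2\operatorname{dist}(x_k,S)$. Hence
$$\|x_k\|\asymp\|g_k\|\asymp\min_{j\le k}\|g_j\|,\qquad\mu_k\ge c/\ell_k,\qquad\varepsilon_k=o(\mu_k^i)\ \text{ for every } i. \tag{3.2}$$
In particular, $\rho_k$ is bounded. Also $\mu_k\downarrow0$ and $\sum\delta_k<\infty$. Since $\sigma\|s_k\|^2\le\|x_k\|$, Assumption A yields
$$y_k/\alpha_k=v_k+O(\varepsilon_k\|d_k\|),\qquad(I-\Pi)g_k=O(\varepsilon_k\|g_k\|). \tag{3.3}$$
It follows that $\|A_k^{-1}g_k\|\le C\|g_k\|$ and $g_k^TA_k^{-1}g_k\asymp\|g_k\|^2$. Whenever $\|d_k\|\le C\|g_k\|$, we also have
$$f_k=e_k-\mu_kd_k+O(\varepsilon_k\|g_k\|),\qquad(I-\Pi)f_k=O(\varepsilon_k\|g_k\|), \tag{3.4}$$
and, if in addition $\alpha_k=1$,
$$g_{k+1}=f_k-Ap_k+O(\varepsilon_k\|g_k\|). \tag{3.5}$$

No rate is known at this point, so we cannot yet assume that the errors $\varepsilon_k$ are summable. We prove this with a weighted form of the potential of Byrd and Nocedal [2].

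**Lemma 3.2.** *The sequences $\{B_k\}$ and $\{H_k\}$ are bounded, and*
$$\sum\frac{\varepsilon_k}{\mu_k}<\infty,\qquad\sum\frac{e_k^TA_k^{-1}e_k}{\|g_k\|^2}<\infty,\qquad a_k\asymp\|d_k\|^2\asymp\|g_k\|^2.$$

**Proof.** Put $b_k=d_k^TB_kd_k=-g_k^Td_k$ and $\bar a_k=g_k^TA_k^{-1}g_k$, so that $b_k^2\le a_k\bar a_k$. Define
$$\omega_k=\Big(\frac{\bar a_k}{b_k}-1-\ln\frac{\bar a_k}{b_k}\Big)+\ln\frac{a_k\bar a_k}{b_k^2}.$$
Both terms are nonnegative, and $\bar a_k/b_k\le2\omega_k+2$. If $\omega_k\le1$, then
$$e_k^TA_k^{-1}e_k=\bar a_k\Big[\Big(1-\frac{b_k}{\bar a_k}\Big)^2+\frac{b_k^2}{\bar a_k^2}\Big(\frac{a_k\bar a_k}{b_k^2}-1\Big)\Big]\le C\omega_k\|g_k\|^2. \tag{3.6}$$

Let $W_k=(A+\mu_k\Pi+I-\Pi)^{-1}$. Then $cI\preceq W_k\preceq A_k^{-1}$ and $\|W_{k+1}-W_k\|\le C\delta_k$. Choose $C_0$ so that
$$\psi_k:=\operatorname{tr}(W_kB_k)-\ln\det B_k+C_0\ge c\operatorname{tr}B_k.$$
Write $\bar y=y_k/\alpha_k$. By (3.3) and $a_k\ge\mu_k\|d_k\|^2$, both $\bar y^Td_k$ and $\bar y^TA_k^{-1}\bar y$ equal $a_k(1+O(\varepsilon_k/\mu_k))$, and $g_k^TW_kg_k\ge\bar a_k(1-C\varepsilon_k/\mu_k)$. Using (2.4) and the identity $\det B_{k+1}/\det B_k=\bar y^Td_k/b_k$, we get
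$$(1-C\delta_k)\psi_{k+1}\le\psi_k-\frac{g_k^TW_kg_k}{b_k}+\frac{\bar y^TW_k\bar y}{\bar y^Td_k}-\ln\frac{\bar y^Td_k}{b_k}\le\psi_k-\frac{\omega_k}2+C\frac{\varepsilon_k}{\mu_k}.$$
Since $\sum\delta_k<\infty$, it follows that
$$\psi_K+\sum_{k<K}\omega_k\le C\Big(1+\sum_{k<K}\frac{\varepsilon_k}{\mu_k}\Big). \tag{3.7}$$

Fix a small $\eta>0$ and suppose that $\omega_k\le\eta^2\mu_k^2$. By (3.6), $\|e_k\|\le C\eta\mu_k\|g_k\|$. Hence $d_k=A_k^{-1}(e_k-g_k)$ satisfies $\|d_k\|\asymp\|g_k\|$, and (3.4) gives $\|f_k+\mu_kd_k\|\le C\eta\mu_k\|d_k\|$. Thus $\alpha_k=1$ and $\|p_k\|\le C\eta\|g_k\|$. By (3.5), $\|x_{k+1}\|\le\|x_k\|/2$ if $\eta$ is small enough.

This can happen for at most $C\ell_K$ indices $k<K$. Therefore (3.7) gives
$$\sum_{k<K}\mu_k^2\le C\ell_K+\eta^{-2}\sum_{k<K}\omega_k\le C\ell_K+C\sum_{k<K}\frac{\varepsilon_k}{\mu_k}.$$
The last sum can be absorbed on the left, because $\varepsilon_k/\mu_k=o(\mu_k^2)$. Since $\mu_k\ge c/\ell_K$ for $k<K$, we obtain $\ell_K\ge cK^{1/3}$.

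Now $\varepsilon_k/\mu_k\le C\ell_k\exp(-\gamma\ell_k/2)$ is summable. By (3.7), $\psi_k$ is bounded and $\sum\omega_k<\infty$. The bound on $\psi_k$ bounds $B_k$ and $H_k$. The remaining assertions follow from (3.6) and $a_k\ge b_k^2/\bar a_k$. ∎

Lemma 3.2 shows that $\|e_k\|/\|g_k\|$ is square summable. To reach the threshold (1.2) we need more: the components of $e_k$ that matter for the projection are summable. As in the analysis of greedy methods [6], we use a trace as a potential. Here it is applied to a two-sided bound on the error matrix.

**Lemma 3.3.** *There is a summable sequence $\tau_k\ge\varepsilon_k$ such that*
$$e_k^TA_k^{-1}e_k+|d_k^Te_k|\le\tau_k\|g_k\|^2,\qquad|g_{k+1}^TA_k^{-1}e_k|\le\tau_k\|g_k\|\,\|g_{k+1}\|. \tag{3.8}$$

**Proof.** Put
$$G_k=H_k-A_k^{-1},\qquad P_k=I-d_kv_k^T/a_k,\qquad\Delta_k=A_{k+1}^{-1}-A_k^{-1}\succeq0.$$
By (3.3) and Lemma 3.2, the inverse form of (2.4) is $H_{k+1}=P_kH_kP_k^T+d_kd_k^T/a_k+O(\varepsilon_k)$. Since $P_kA_k^{-1}P_k^T+d_kd_k^T/a_k=A_k^{-1}$, we obtain an error recursion of the type used in [1]:
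$$G_{k+1}=P_kG_kP_k^T-\Delta_k+O(\varepsilon_k). \tag{3.9}$$
Start from $M_{k_0}=\|G_{k_0}\|I$ at a large index $k_0$, and define
$$M_{k+1}=P_kM_kP_k^T+\Delta_k+C\varepsilon_kI.$$
For a suitable $C$, induction gives $-M_k\preceq G_k\preceq M_k$.

Let $T_k=\operatorname{tr}(A_kM_k)$ and $\lambda_k=v_k^TM_kv_k/a_k$. We have $P_k^TA_kP_k=A_k-v_kv_k^T/a_k$ and $A_k\Delta_k=\delta_kA_{k+1}^{-1}$. Consequently
$$T_{k+1}\le T_k-\lambda_k+\delta_k\operatorname{tr}(A_{k+1}^{-1}-M_{k+1})+C\varepsilon_k\le T_k-\lambda_k+\delta_k\operatorname{tr}H_{k+1}+C\varepsilon_k.$$
Hence $\sum\lambda_k<\infty$ and $T_k$ is bounded, so that $M_k\preceq CA_k^{-1}$.

Write $|u|_k=(u^TM_ku)^{1/2}$. Since $g_k=e_k-v_k$,
$$|v_k|_k^2+|g_k|_k^2\le C\big(\lambda_k\|g_k\|^2+e_k^TA_k^{-1}e_k\big).$$
For any $u$, the identity $u=P_k^Tu+v_k(d_k^Tu)/a_k$ gives
$$|u|_k^2\le2|u|_{k+1}^2+C\lambda_k\|u\|^2.$$
Thus $|v_k|_k^2/\|g_k\|^2$, $|g_k|_k^2/\|g_k\|^2$ and $|g_{k+1}|_k^2/\|g_{k+1}\|^2$ are all summable.

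Finally, $G_kg_k=-A_k^{-1}e_k$, and the two-sided bound on $G_k$ implies $|u^TG_kg_k|\le|u|_k|g_k|_k$. Taking $u=v_k$ and $u=g_{k+1}$, and using Lemma 3.2, proves the lemma. ∎

The next estimate shows the two opposite effects of the shift.

**Lemma 3.4.** *We have $\rho_k\le C(\mu_k+\tau_k/\mu_k)$.*

**Proof.** Since $\rho_k$ is bounded, we may assume that $\tau_k\le\eta\mu_k$ for a small fixed $\eta$. We drop the index $k$, write $g_+$ for $g_{k+1}$, and divide all vectors by $\|g_k\|$. By (3.4) and (3.8),
$$-f^Td=\mu\|d\|^2+O(\tau)\ge\mu\|d\|^2/2. \tag{3.10}$$
Before normalization, $\|f_k\|=O(\|x_k\|)=o(\mu_k)$. So (3.10) implies $\alpha_k=1$, and (2.6) and (3.5) apply. Moreover,
$$\|f\|\ge c\mu,\qquad\|f\|^2\le C(\tau+\mu^2),\qquad|t|\le C/\mu.$$
Put $\bar p=\Pi p$ and $X=\|\bar p\|+\|f\|+\tau/\mu$. By (3.5), $\rho\le CX$.

We have $(I-\Pi)e=\mu(I-\Pi)p+O(\varepsilon)$, while (3.8) gives $\|(I-\Pi)e\|^2\le\mu\tau$. Hence $\|p\|^2\le\|\bar p\|^2+C\tau/\mu$. The identity $tf^Td=\|d\|^2-\|p\|^2$ and (3.10) now give
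$$|1+\mu t|\le C(\|p\|^2+\tau/\mu)\le CX.$$
By (3.4), $e=(1+\mu t)f+\mu p+O(\varepsilon)$. Also $\bar p^Tf=-p^T(I-\Pi)f=O(\varepsilon)$. It follows that
$$\|\Pi e\|\le C\|f\|X,\qquad\bar p^Te=\mu\|\bar p\|^2+O(\varepsilon). \tag{3.11}$$

By (3.5), $A_k\bar p=w-g_++O(\varepsilon)$, where $w=\Pi f+\mu\bar p$ lies in the range of $A$ and $\|w\|\le C\|f\|$. Take the inner product with the bounded vector $A_k^{-1}e$. From (3.8) and (3.11),
$$\mu\|\bar p\|^2\le C\|w\|\,\|\Pi e\|+\tau\rho+C\varepsilon\le C(\tau+\mu^2)X.$$
The same upper bound holds for $\mu\|f\|^2$, since $\mu\|f\|\le C(\tau+\mu^2)$, and it holds for $\mu(\tau/\mu)^2$. Adding the three bounds and dividing by $\mu X$ gives
$$X\le C(\mu+\tau/\mu). \tag{3.12}$$
This proves the lemma. ∎

For $\eta>0$ and $i\in\{1,2\}$, we have
$$\#\{k<K:\tau_k>\eta\mu_k^i\}=o(\mu_K^{-i}). \tag{3.13}$$
Indeed, for every $k_1$ the left side is at most $k_1+\eta^{-1}\mu_K^{-i}\sum_{k\ge k_1}\tau_k$.

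When $A$ is nonsingular, we can count the slow steps more accurately. The reason is that after a poor step, the projection turns the next direction toward the error of the matrix, and the next update then reduces this error.

**Lemma 3.5.** *If $A$ is nonsingular, there is a constant $C$ such that, for all sufficiently large $\Lambda$,*
$$\limsup_{K\to\infty}\ \mu_K\,\#\{k<K:\rho_k>\Lambda\mu_k\}\le C/\Lambda.$$

**Proof.** Constants in this proof do not depend on $\Lambda$, although the index beyond which an estimate holds may. Fix a small $\eta$, and call $k$ *exceptional* if $\tau_k\le\eta\mu_k$ and $\rho_k>\Lambda\mu_k$. By (3.13), it suffices to count exceptional indices. Put
$$u_k=A_k^{1/2}d_k/\sqrt{a_k},\quad Q_k=I-u_ku_k^T,\quad R_k=Q_{k+1}Q_k,\quad Y_k=A_k^{1/2}G_kA_k^{1/2}.$$
The matrices $Y_k$ are bounded, and (3.9) gives
$$Y_{k+2}=R_kY_kR_k^T+O(\delta_k+\delta_{k+1}+\varepsilon_k+\varepsilon_{k+1}). \tag{3.14}$$

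Let $k$ be exceptional, and normalize as in Lemma 3.4. Now $\Pi=I$, and (3.12) gives $\|p\|\le\|d\|/2$. Since $\|f\|\,\|d-p\|=|f^Td|\le C\mu$, we have $\|f\|+|1/t|\le C\mu$. By (3.5), $g_+=-Ap+O(\mu)$, so $\|p\|\asymp\rho>\Lambda\mu$. From $e=(\mu+1/t)d-p/t+O(\varepsilon)$ and (3.11), we get
$$\|e\|\le C(|d^Te|+\mu\|p\|),\qquad p^Te\ge\mu\|p\|^2/2. \tag{3.15}$$
Lemma 3.2 gives $e_{k+1}=o(\|g_{k+1}\|)$. Therefore
$$d_{k+1}=A_{k+1}^{-1}(e_{k+1}-g_{k+1})=p+O(\|p\|/\Lambda).$$

Put $\xi=A_k^{-1/2}e$ and $w=-A_k^{-1/2}g$, so that $\xi=Y_kw$. By (3.15), $\|\xi\|\ge c\Lambda\mu^2\|w\|$. For large $\Lambda$ we also obtain
$$|u_k^T\xi|+|u_{k+1}^T\xi|\ge c(|d^Te|+\mu\|p\|)-C\|\xi\|/\Lambda\ge c\|\xi\|.$$
Now $\|\xi\|^2-\|R_k\xi\|^2=(u_k^T\xi)^2+(u_{k+1}^TQ_k\xi)^2$, and $|u_{k+1}^T\xi|\le|u_{k+1}^TQ_k\xi|+|u_k^T\xi|$. Hence $\|R_k\xi\|^2\le(1-c)\|\xi\|^2$.

Split the indices into the intervals $I_j=\{k:2^{-j-1}<\mu_k\le2^{-j}\}$. On $I_j$ use the potential
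$$\Phi(Y)=\ln\det(I+\theta^{-2}Y^TY),\qquad\theta=c_1\Lambda4^{-j},$$
where $c_1$ is so small that $\theta\|w\|\le\|\xi\|$ at exceptional indices. As a function of each singular value of $Y$, $\Phi$ is increasing with derivative at most $1/\theta$. Thus $\Phi$ is $(n/\theta)$-Lipschitz, and for all $k\in I_j$,
$$0\le\Phi(R_kY_kR_k^T)\le\Phi(R_kY_k)\le\Phi(Y_k)\le Cj.$$
If $0\prec Z'\preceq Z$, then $\det Z'/\det Z\le w^TZ'w/w^TZw$. At an exceptional index this gives
$$\Phi(R_kY_k)-\Phi(Y_k)\le\ln\frac{\theta^2\|w\|^2+\|R_k\xi\|^2}{\theta^2\|w\|^2+\|\xi\|^2}\le-c.$$

Sum $\Phi(Y_{k+2})-\Phi(Y_k)$ over those $k$ for which $k,k+2\in I_j$. The errors in (3.14) add up to $O(2^{-j})$, because $\sum\varepsilon_k/\mu_k<\infty$. Hence, for large $j$, $I_j$ contains at most $Cj+C2^j/\Lambda$ exceptional indices. Summing over $2^j\le1/\mu_K$ completes the proof. ∎

We can now prove the convergence theorem.

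**Theorem 3.6.** *Let $\{x_k\}$ be generated by Algorithm 1 from any $x_0$ and any symmetric positive definite $B_0$, and let Assumption A hold.*

*(a) If $\varphi$ satisfies (1.2), then $\|x_k-x^*\|^{1/k}\to0$.*

*(b) Suppose that, for small $t$,*
$$\varphi(t)=\Big(\frac{\ln\ln(1/t)}{\ln(1/t)}\Big)^q, \tag{3.16}$$
*where either $0<q\le1/2$, or $0<q\le1$ and $A$ is nonsingular. Then*
$$\|x_k-x^*\|\le k^{-(q-o(1))k}.$$

**Proof.** (a) Fix a small $\eta>0$. By Lemma 3.4 and (3.13), all but $o(1/\mu_K)=o(\ell_K)$ of the indices $k<K$ satisfy $\ell_{k+1}-\ell_k\ge\ln(1/(C\eta))$, with $C$ independent of $\eta$. Since $\ell_k$ is nondecreasing,
$$\limsup_{K\to\infty}K/\ell_K\le1/\ln(1/(C\eta)).$$
Letting $\eta\to0$ gives $\ell_K/K\to\infty$.

(b) Here (1.2) holds and $\mu_k\asymp(\ln\ell_k/\ell_k)^q$. For large $\Lambda$, the number of $k<K$ with $\rho_k>\Lambda\mu_k$ is at most $(C/\Lambda+o(1))\ell_K/\ln\ell_K$. In the first case this follows from Lemma 3.4 and (3.13) with $i=2$. In the second it follows from Lemma 3.5.

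Every other index satisfies $\ell_{k+1}-\ell_k\ge(q-o(1))\ln\ell_k$. Only $O(\ell_K/\ln^2\ell_K)$ of these have $\ell_k\le\ell_K/\ln^2\ell_K$, and each of the rest increases $\ell_k$ by at least $(q-o(1))\ln\ell_K$. Since $\Lambda$ is arbitrary,
$$K\le(1/q+o(1))\,\ell_K/\ln\ell_K.$$
Hence $\ell_K\ge(q-o(1))K\ln K$. ∎

## 4. Counterexamples

We examine Algorithm 1 on three problems, for arbitrary fixed $\beta$ and $\sigma$. The data $(F/b,I,\varphi)$ and $(F,bI,b\varphi(\cdot/b))$ generate the same iterates, and this rescaling of $\varphi$ does not affect any growth condition used below. So we may take $B_0$ to be a multiple of the identity, and each example then yields one with $B_0=I$. Put $\pi=\varphi/(1+\varphi)$, which is nondecreasing.

**Problem 1.** Let $n=1$, $F(x)=x$, $B_0=2$ and $0<x_0<1$. Every unit step is accepted, $B_{k+1}=1+\varphi(x_k)$, and
$$x_{k+1}=\pi(x_{k-1})x_k,\qquad k\ge1. \tag{4.1}$$
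If $\varphi(0+)>0$, the convergence is only linear. If (1.2) holds, then (4.1) gives $\ell_k\le k(\ln\ell_k+C)$, where $\ell_k=\ln(1/x_k)$. Hence
$$x_k\ge k^{-(1+o(1))k}.$$
So no shift satisfying (1.2) improves on the exponent $1$ in Theorem 3.6(b). For the shift (3.16), the same argument gives $x_k\ge k^{-(q+o(1))k}$.

**Problem 2.** Let $n=1$ and $B_0=2$. Let $F(x)=x$ for $x\le0$ and $F(x)=x-\chi(x)x^{5/4}$ for $x>0$, where $0\le\chi\le1$.

**Proposition 4.1.** *Suppose that $\varphi(t)\le t$ for arbitrarily small $t$. Then $\chi$ and $x_0$ can be chosen so that $F$ is strongly monotone, Assumption A holds, the residuals decrease, and $\limsup x_k^{1/k}>0$.*

**Proof.** Take $x_0>0$ small and $\chi(x_0)=0$, so that $x_1=x_0/2$. In one dimension $x_{k+1}=z_k$, and near zero a nonzero trial point passes (2.2) exactly when it is positive. We may therefore choose $\chi(x_k)\in\{0,1\}$ after $x_k$ has been computed. Put $\zeta_k=\chi(x_k)x_k^{1/4}$ and $D_k=B_k-F(x_k)/x_k$. The secant equation gives
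$$D_{k+1}=\mu_k-x_k\frac{\zeta_k-\zeta_{k+1}}{x_k-x_{k+1}}. \tag{4.2}$$
The unit trial point is $D_kx_k/B_k$, and our choices will ensure that $D_k\ne0$. If $x_0$ is small, induction shows that $x_{k+1}\le(1-\beta/2)x_k$ and that $|D_k|$ is uniformly small for $k\ge1$. For $k\ge1$ there are two possibilities:

- if $D_k>0$, then $\alpha_k=1$ and $x_{k+1}\ge D_kx_k/2$;
- if $D_k<0$, then $\alpha_k=\beta$ and $x_{k+1}\ge(1-\beta)x_k/2$.

Suppose finitely many values of $\chi$ have been fixed. Continue with the value $0$, so that (4.1) eventually holds. Choose $t$ with $m:=\varphi(t)\le t$, so small that the first iterate $x_k\le t$ is produced by (4.1). Then $x_k\ge mt/2\ge m^2/2$.

Now put $\chi(x_i)=1$ for $k\le i<j$, where $j$ is the first index with $x_j<m^3$, and put $\chi(x_j)=0$. By (4.2), $D_k\ge x_k^{1/4}$, so $x_{k+1}\ge cm^{5/2}$. For $k\le i<j$, concavity of $x^{1/4}$ gives
$$D_{i+1}\le m-x_i^{1/4}/4\le m-m^{3/4}/4<0.$$
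Hence $j\ge c\ln(1/m)$ and $x_j\ge cm^3$. So $x_j^{1/j}$ exceeds a positive constant depending only on $\beta$. Repeat this construction infinitely often.

Since $x_{k+1}\le(1-\beta/2)x_k$, the chosen values extend to a smooth function $\chi$ on $(0,\infty)$ with $|x\chi'(x)|\le C(\beta)$ and $\chi=0$ on $[x_0,\infty)$. Then $F'(x)=1+O(\min\{|x|,x_0\}^{1/4})$, which gives the remaining assertions. ∎

For $\varphi(t)=ht^r$ with $r>0$ there is a simpler version. Take $F(x)=x-x^{1+\gamma}$ for small $x>0$, where $0<\gamma<\min\{r,1\}$. Then (4.2), with $\zeta_k=x_k^\gamma$, gives $D_{k+1}\le hx_k^r-\gamma x_k^\gamma<0$. Thus $x_{k+1}/x_k\to1-\beta$ for every small $x_0>0$.

**Problem 3.** Let $n=2$, and let $F(x)=x$ outside a small ball about $x_0$. For this problem we assume
$$\varphi(t)\to0,\qquad\varphi(t)/t^2\to\infty\qquad(t\downarrow0). \tag{4.3}$$

We first compute one iteration for $F(x)=x$ from a pair $(x,B)$, with shift $\varphi(\|x\|)$. Let $B$ have the eigenvalues $1+m$ and $1-\nu$, where $m,\nu\in(0,1)$. In a corresponding positively oriented orthonormal eigenbasis, write $d=-\kappa(1,\eta)^T$ with $\kappa>0$, and put
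$$w=\eta\sqrt{\frac{\nu(1+\nu)}{m(1-m)}}.$$
A subscript $+$ refers to the next pair.

**Lemma 4.2.** *There are constants $w_0\in(0,1)$ and $C>0$ with the following property for all sufficiently small $m_*>0$. Suppose that*
$$0<\|x\|\le m_*,\qquad\varphi(\|x\|)\le m\le m_*,\qquad\tfrac14\le\nu\le\tfrac34,\qquad0\le w\le1. \tag{4.4}$$
*Then the unit step is accepted, the next pair depends continuously on $(x,B)$, and*
$$m_+=\varphi(\|x\|),\qquad0<\|z\|\le\|x_+\|<\|x\|,\qquad0\le\nu-\nu_+\le\eta^2\le Cm.$$
*Moreover:*

*(i) If $\eta\le m^2$, then $\eta_+\ge\eta/(8m^2)$ and $\|x_+\|=\frac m{1+m}(1+O(\eta_+^2))\|x\|$. If $\eta=0$, then $\eta_+=0$.*

*(ii) If $w\ge w_0$, then $\|x_+\|\ge(1-Cm)\|x\|$. If $w=w_0$, then $w_+>1$. If $w=1$, then $w_+=0$.*

**Proof.** We have $x=\kappa(1+m,(1-\nu)\eta)^T$ and $z=x+d=\kappa(m,-\nu\eta)^T$. Put $D=m-\nu\eta^2$ and $Z=m^2+\nu^2\eta^2$. Then
$$m/5\le D\le m,\qquad D-Z=m(1-m)(1-w^2)\ge0.$$
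For $\alpha=1$, (2.2) reads $D/\sqrt Z\ge\sigma\kappa(1+\eta^2)$. This holds by (4.3), since $D/\sqrt Z\ge\sqrt{m/5}$ and $\kappa\le\|x\|$. Hence $x_+=x-(D/Z)z$, and
$$\|x_+\|^2=\kappa^2\Big(Z+\frac{(m+\nu)^2\eta^2}Z\Big)=\|x\|^2-\kappa^2\Big(2D+\frac{D^2}Z\Big). \tag{4.5}$$
By the secant equation, $d$ is an eigenvector of $B_+$ with eigenvalue $1+\varphi(\|x\|)$. The determinant identity gives the other eigenvalue:
$$\nu-\nu_+=\frac{(1-\nu)(m+\nu)\eta^2}{1+m+(1-\nu)\eta^2}\in[0,\eta^2].$$
Resolving $x_+$ along $(1,\eta)^T$ and $(-\eta,1)^T$, we find
$$\eta_+=\frac{1+m_+}{1-\nu_+}\cdot\frac{(D-Z)(m+\nu)\eta}{DZ+(m+\nu)^2\eta^2}. \tag{4.6}$$

If $\eta\le m^2$, then $D-Z=m(1+O(m))$ and the last denominator is $m^3(1+O(m))$. Also, by (4.5), $\|x_+\|^2=\kappa^2m^2(1+O(\eta^2/m^4))$. This proves (i).

If $w=w_0\le1/2$ and $m\le w_0^2$, then (4.6) gives $\eta_+\ge c\sqrt m/w_0$ with an absolute constant $c$. Since $m_+\le m$, a small fixed $w_0$ ensures that $w_+>1$. If $w=1$, then $D=Z$ and so $w_+=0$. Finally, $w\ge w_0$ implies $Z\ge cw_0^2m$, and (4.5) gives the lower bound on $\|x_+\|$. ∎

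Steps of type (i) are fast. Steps of type (ii) hardly reduce the error, but each also changes $\nu$ by only $O(m)$. So a stall can last for a number of iterations of order $1/m$ before the matrix is corrected. We now alternate the two types, using the interval covering argument familiar from one-dimensional dynamics.

**Proposition 4.3.** *Assume (4.3). There are a strongly convex $C^\infty$ function on $\mathbb R^2$, quadratic near its minimizer $0$ and with Lipschitz gradient $F$, and an infinite run of Algorithm 1 with $B_0=I$ and decreasing residuals, such that*
$$\limsup\|x_{k+1}\|/\|x_k\|=1.$$
*If $\liminf_{t\downarrow0}\varphi(t)\ln(1/t)=0$, we can also arrange that $\limsup\|x_k\|^{1/k}=1$.*

**Proof.** We use a family of runs depending on a parameter $\lambda$. Call a nondegenerate compact interval $J$ of parameters *ready at time $K$* if (4.4) holds on $J$ at times $1,\dots,K$, and $\eta_K$ vanishes at one endpoint of $J$ and is positive elsewhere.

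*The first step.* Choose $b\in(2/5,1/2)$ which is not a power of $\beta$. Let $\beta^i$ be the largest power below $b$, and put $\theta=\beta^i/b\in(\beta,1)$. We also require that
$$\frac{\theta^2}{(1-\theta)^2}\ne1+\frac1{\theta(1-b)}. \tag{4.7}$$
This excludes only finitely many $b$, since for fixed $i$ the two sides are different rational functions of $b$.

Let $B_0=bI$ and $x_0=(a,0)^T$, with $a>0$ small. Let $\chi$ be a smooth function supported within distance $\beta a/2$ of $x_0$, with $\nabla\chi(x_0)=(0,1)^T$. Put $F(x)=x+\lambda\nabla\chi(x)$. For small $\lambda$ this is the gradient of a function of the required kind, and
$$s_0=-\theta(a,\lambda)^T,\qquad y_0=(1+\mu_0)s_0-(0,\lambda)^T,$$
$$x_1=\Big((1-\theta)a,\ \frac{\theta^2\lambda}{1-\theta}\Big)^T+O(\lambda^2).$$
At $\lambda=0$ we have $B_1=\operatorname{diag}(1+\varphi(a),b)$. By the secant equation, the off-diagonal entry of $B_1$ is $(\lambda/a)(1+\varphi(a)-b+1/\theta)+o(\lambda)$. The angle from the leading eigenvector of $B_1$ to $x_1$ is therefore
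$$\frac\lambda a\Big[\frac{\theta^2}{(1-\theta)^2}-1-\frac1{\theta(1+\varphi(a)-b)}\Big]+o(\lambda).$$
This angle has the sign of $\eta_1$, and by (4.7) the bracket is nonzero for small $a$. Also $1+m_1\ge y_0^Ts_0/\|s_0\|^2\ge1+\mu_0$. Hence a short interval with endpoint $0$ is ready at time $1$, with $1/2\le\nu_1\le2/3$ and $\|x_1\|<(1-\beta/2)a$. As long as (4.4) holds, all later iterates and trial points lie outside the support of $\chi$, and Lemma 4.2 applies.

*A fast phase.* Let $J$ be ready at time $K$, with $\nu_K\ge2/5$, and let $0<\epsilon\le1/40$. At the distinguished endpoint $\lambda_0$ we have $\eta_i=0$ for all $i\ge K$. There the norms $r_i=\|x_i\|$ tend to zero and satisfy $r_{i+1}=\pi(r_{i-1})r_i$ for $i>K$. By (4.3), $r_i^3\le r_{i+1}\le r_i/4$ for large $i$.

By Lemma 4.2(i) and continuity, we may increase $K$ and shrink $J$ toward $\lambda_0$, keeping it ready. We do so until these relations hold for $i\ge K-2$ and, on $J$,
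$$m_K\le\epsilon,\qquad\eta_K\le m_K^2,\qquad\tfrac12\le\|x_i\|/r_i\le2\quad(i=K-1,K).$$
We shrink $J$ enough that $\nu$ has fallen by at most $\epsilon$ in the added steps.

For $i\ge K$, let $J_i$ be the largest subinterval containing $\lambda_0$ on which $0\le\eta_j\le m_j^2$ for $K\le j\le i$. On $J_i$ the numbers $\eta_j$ at least double at each of these steps. So $\nu$ falls by at most $2m_i^4\le\epsilon$, and Lemma 4.2 remains applicable. The doubling also shows that $J_i\ne J$ for large $i$.

At the other endpoint of such a $J_i$ we have $\eta_j=m_j^2$ for some $j\le i$. Then $\eta_{j+1}\ge1/8$, which forces $j=i$ and $w_{i+1}>1$. At $\lambda_0$ we have $w_{i+1}=0$. Thus, for every large $k$, some compact interval $J'\subset J_{k-1}$ is mapped by $w_k$ onto $[0,1]$.

On $J'$ we have
$$\|x_{i+1}\|=\vartheta_i\,\pi(\|x_{i-1}\|)\,\|x_i\|,\qquad\vartheta_i=1+O(\eta_{i+1}^2)\qquad(K\le i<k).$$
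Since $\sum_{K\le i<k}\eta_{i+1}^2\le2\eta_k^2\le Cm_*$, the products $\Theta_i=\vartheta_K\cdots\vartheta_{i-1}$ lie in $[1/2,2]$ if $m_*$ is small. Empty products equal $1$. Since $\pi$ is nondecreasing, induction gives
$$r_{i+1}\le2\Theta_ir_{i+1}\le\|x_i\|\le\tfrac12\Theta_ir_{i-1}\le r_{i-1}\qquad(K-1\le i\le k).$$
Given any sufficiently small $t>0$, choose $k$ so that $r_{k-2}\le t<r_{k-3}$. Then, on $J'$,
$$m_k\le\varphi(t),\qquad\|x_k\|\ge r_{k+1}\ge t^{81}. \tag{4.8}$$

*A stall.* Let $N\ge1$ satisfy $CN\varphi(t)\le\epsilon$, with $C$ as in Lemma 4.2. If $w_i$ maps an interval onto $[0,1]$, it maps a compact subinterval onto $[w_0,1]$. By Lemma 4.2(ii), a further compact subinterval is mapped by $w_{i+1}$ onto $[0,1]$. Apply this for $i=k,\dots,k+N-1$. During these steps $m_i\le\varphi(t)$. Hence $\nu$ falls by at most $\epsilon$, (4.4) is preserved, and
$$\|x_{k+N}\|\ge(1-\epsilon)\|x_k\|. \tag{4.9}$$
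A last subinterval, with $w_{k+N}=0$ at one end and $0<w_{k+N}\le1$ elsewhere, is ready at time $k+N$.

*Conclusion.* Repeat the two phases, with $\epsilon=2^{-j}/40$ in round $j=1,2,\dots$. The total decrease of $\nu$ is at most $3/40$, so $\nu\ge2/5$ throughout. The nested compact intervals have a common point, which gives an infinite run. Taking $N=1$ in each round proves the first assertion, by (4.9).

Under the additional hypothesis, in round $j$ we can choose $t$ so that $N=\lceil j\ln(1/t)\rceil$ is admissible. Then (4.8) and (4.9) give
$$\|x_{k+N}\|^{1/(k+N)}\ge(t^{81}/2)^{1/N}\to1\qquad(j\to\infty),$$
and the first assertion still holds. Rescaling gives $B_0=I$. ∎

For $\varphi(t)=ht^r$ with $0<r<2$, Proposition 4.3 gives a run of the method of [11] that is not R-linearly convergent. Together, the examples complete the characterization.

**Theorem 4.4.** *Fix $\beta,\sigma\in(0,1)$ and $B_0=I$, and let $\varphi$ be positive, continuous and nondecreasing. The following are equivalent.*

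*(a) In every dimension, every infinite run of Algorithm 1 satisfying Assumption A converges R-superlinearly.*

*(b) The function $\varphi$ satisfies (1.2).*

*The equivalence remains true if (a) is restricted to gradients of strongly convex functions of at most two variables. For no $\varphi$ are all these runs Q-superlinearly convergent.*

**Proof.** Theorem 3.6 shows that (b) implies (a). Suppose that (b) fails. If $\varphi(0+)>0$, use Problem 1. Otherwise $\liminf\varphi(t)\ln(1/t)=0$. In this case use Proposition 4.3 if $\varphi(t)/t^2\to\infty$. If not, then $\varphi(t)\le t$ for arbitrarily small $t$, and Proposition 4.1 applies. All three examples are gradients of strongly convex functions and satisfy Assumption A.

These examples also exclude Q-superlinear convergence when (b) fails. When (b) holds, so does (4.3), and the first assertion of Proposition 4.3 excludes it. ∎

## 5. Final remark

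Under Assumption A, the projection BFGS method can be made R-superlinearly convergent without a merit function. For this, its shift must vanish, but no faster than a constant multiple of $1/\ln(1/t)$, where $t$ is the least residual so far. Among such shifts, (3.16) with $q=1$ has the best exponent at nonsingular solutions. We have not determined whether the exponent $1/2$ can be improved at singular solutions, and our local analysis does not cover a nonsymmetric Jacobian at the limit.
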